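# NETWORK REINFORCEMENT AGAINST EDGE FAILURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We want to buy copies of the edges of a graph, at nonnegative costs and within given bounds, so that k disjoint spanning trees remain after any ℓ copies fail. The constraints are the partition inequalities $x(\delta(P))\ge k(|P|-1)+\ell$. For ℓ = 0 they define an integer polyhedron, and in general the problem is NP-hard. We show that for all k and ℓ a fractional solution can be rounded in polynomial time, at no extra cost, so that the inequality of each partition P is violated by at most $27|P|$. An additive guarantee of this kind was known for ℓ ≥ k, the case of edge-connectivity. When the number of copies is unrestricted we obtain the approximation ratio $1+54/(k+\ell)$. With upper bounds, and ℓ ≤ k, we give a 2-approximation that violates no constraint. It extends to the orientation and augmentation problem of Singh & Végh, whose ratio was 6.

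## 1. Introduction

Let $G=(V,E)$ be a graph. For a partition P of V, the edges joining different parts form the set $\delta(P)$. Suppose that we take $x(e)$ copies of each edge e, at a cost $d(e)\ge 0$ per copy and up to an integer bound $u(e)$. Let k and ℓ be nonnegative integers. By the theorem of [Tutte, 1961] and [Nash-Williams, 1961], for k ≥ 1 the resulting network keeps k edge-disjoint spanning trees after every loss of ℓ copies exactly when x satisfies (2) below. So a cheapest such network is an optimal integer solution of

$$\text{minimize } dx \tag{1}$$

subject to

$$x(\delta(P))\ge k(|P|-1)+\ell,\quad\text{for all partitions } P \text{ with } |P|\ge 2, \tag{2}$$

$$0\le x(e)\le u(e). \tag{3}$$

The linear program can be solved in polynomial time with the separation algorithm of [Baïou et al., 2000].

For ℓ = 0 this is the *reinforcement* problem of [Cunningham, 1985]. It was shown in [Barahona and Kerivin, 2002], for every matroid, that the linear program then has integer extreme points. This remains true with integer lower bounds, see [Frank and Tardos, 1988]. We ask how much of this integrality survives when the network must also tolerate failures.

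For ℓ ≥ k the partitions with two parts imply all the others, and (2) says that the network is $(k+\ell)$-edge-connected. This case is NP-hard and has a 2-approximation [Khuller and Vishkin, 1994]. It was discovered in [Hershkowitz et al., 2024] that the value of the linear program can be attained if one gives up 10 units of connectivity. That constant was reduced in [Nutov and Cohen, 2025] and [Kumar and Swamy, 2025].

For 0 < ℓ < k partitions of every size are needed. This range is tied to orientations by the following theorem of [Frank, 1980]. Fix a root $s\in V$ and let ℓ ≤ k. An integer vector $x\ge0$ satisfies (2) if and only if its copies can be oriented so that every nonempty subset of $V-s$ is entered by at least k arcs and left by at least ℓ arcs. The version in which any new edge can be added at unit cost was solved in [Frank and Király, 2003]. For general costs, the best guarantee that we know of over this range is the ratio 6 of [Singh and Végh, 2018].

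Our main result is that the whole family (2) is integral up to a constant per part.

**Theorem 1.** *Let k, ℓ be nonnegative integers, let $d\ge0$, and let $x^*\ge 0$ be a rational vector satisfying (2). One can find in polynomial time an integer vector y with $\lfloor x^*\rfloor\le y\le\lceil x^*\rceil$, $dy\le dx^*$, and*

$$y(\delta(P))\ge k(|P|-1)+\ell-27|P|,\quad\text{for all partitions } P \text{ with } |P|\ge2. \tag{4}$$

So for k > 54, the value of (1)-(3) pays for a network within the bounds u that keeps $k-54$ disjoint spanning trees after any ℓ failures. The constant has not been optimized, and for ℓ ≥ k the papers above give better ones. Some loss in k is necessary: if k is kept intact, a constant fraction of ℓ may have to be given up.

**Corollary 2.** *If $u=\infty$, $d\ge 0$ and $k+\ell\ge1$, one can find in polynomial time an integer solution of (2)-(3) whose cost is at most $1+54/(k+\ell)$ times the value of (1)-(3).*

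The order $1/(k+\ell)$ cannot be improved in general unless P = NP, by the hardness result for edge-connectivity in [Hershkowitz et al., 2024]. When there are upper bounds and no violation is allowed we prove the following.

**Theorem 3.** *If $\ell\le k$, $d\ge0$ and (2)-(3) is feasible, one can find in polynomial time an integer solution whose cost is at most twice the value of (1)-(3). The ratio 2 also holds for the general problem of Singh and Végh, with a nonnegative crossing supermodular demand as defined in Section 4.*

The proof of Theorem 1 uses uncrossing and counting in the manner of [Jain, 2001]. The idea of contracting a set with few fractional edges and relaxing its constraint comes from [Hershkowitz et al., 2024]. The new difficulty is that, when ℓ is much smaller than k, one partition can cut cheaply through many contracted sets, and even a constant error for each of them is too much. We choose the sets and their new requirements so that cutting through them causes no error.

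We use the following notation. We write $x(F)$ for $\sum_{e\in F}x(e)$, and $\underline x$ and $\bar x$ for x rounded down and up. An edge is *fractional* if $x(e)$ is not an integer. The edges with both ends, exactly one end, and at least one end in S form the sets $E(S)$, $\delta(S)$ and $D(S)$. For disjoint S and T, $x(S,T)$ is the weight of the edges between them. For a family Π of disjoint nonempty sets, $\delta(\Pi)$ is the union of the sets $\delta(X)$, $X\in\Pi$, and $B(\Pi)$ consists of the edges joining two members. Two sets *overlap* if they meet and neither contains the other.

Section 2 studies the extreme points of an auxiliary system. Section 3 gives the rounding algorithm, and Section 4 the 2-approximation. Section 5 shows two limits of these results.

## 2. A set with few fractional edges

Until the end of the proof of Lemma 5 we assume that

$$0\le \ell\le k-49,\qquad\text{and we put } L=\ell+9 .$$

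The algorithm works in a graph obtained from G by contracting disjoint subsets of $V-s$ and deleting loops. Its vertices other than s are called *nodes*. A node is either *plain*, and then it is a vertex of G, or *marked*. In this section a *set* is a nonempty set of nodes.

Let $x\ge0$ be a vector on the edges of this graph such that

$$\underline x(\delta(v))\ge k+\ell-4,\quad\text{for every marked node } v. \tag{5}$$

The *requirement* of a marked node v is $q(v)=\bar x(\delta(v))-L$. Every other set S has $q(S)=k$. By (5), all requirements are at least $k-13$. We associate a variable $m(v)$ with each node and define

$$\operatorname{in}(S)=m(S)-x(E(S)),\qquad \operatorname{out}(S)=x(D(S))-m(S).$$

If m is the in-degree vector of an orientation, these are the in-degree and the out-degree of S. The auxiliary system is

$$\operatorname{in}(S)\ge q(S),\qquad \operatorname{out}(S)\ge \ell,\qquad\text{for all sets } S. \tag{6}$$

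Assume that $(x,m)$ satisfies (6). A set is *in-tight* or *out-tight* if its first or second inequality, respectively, holds as an equation.

Counting edges gives $\operatorname{in}(S)+\operatorname{out}(S)=x(\delta(S))$, and

$$\operatorname{in}(S)+\operatorname{in}(T)=\operatorname{in}(S\cap T)+\operatorname{in}(S\cup T)+x(S\setminus T,T\setminus S), \tag{7}$$

$$\operatorname{out}(S)+\operatorname{out}(T)=\operatorname{out}(S\cap T)+\operatorname{out}(S\cup T)+x(S\setminus T,T\setminus S), \tag{8}$$

$$\operatorname{in}(S)+\operatorname{out}(T)=\operatorname{in}(S\setminus T)+\operatorname{out}(T\setminus S)+x(S\cap T,V\setminus(S\cup T)). \tag{9}$$

In particular, if Π is a partition of a set W, then $\operatorname{in}(W)=\sum_{X\in\Pi}\operatorname{in}(X)-x(B(\Pi))$, and likewise for out. Writing $q(\Pi)=\sum_{X\in\Pi}q(X)$, we obtain

$$x(\delta(\Pi))-q(\Pi)=\operatorname{out}(W)+\sum_{X\in\Pi}\big(\operatorname{in}(X)-q(X)\big)\ge \ell. \tag{10}$$

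If Π divides an in-tight set into $p\ge2$ sets, then

$$x(B(\Pi))\ge p(k-13)-k\ge (p-1)(k-26). \tag{11}$$

Finally, a marked node v has $\operatorname{out}(v)\le x(\delta(v))-q(v)\le L$.

Although a marked node can have a requirement below k, it never obstructs uncrossing.

**Lemma 1.** *Let S and T overlap.*

*(a) If both are in-tight, so are $S\cap T$ and $S\cup T$.*

*(b) If both are out-tight, so are $S\cap T$ and $S\cup T$.*

*(c) If S is in-tight and T is out-tight, then $S\setminus T$ is in-tight and $T\setminus S$ is out-tight.*

*In these three cases the last term of (7), (8) and (9), respectively, is zero.*

*Proof.* Both sets have at least two nodes, so $q(S)=q(T)=k$. Everything follows from (6)-(9), provided that $S\cap T$ in (a), and $S\setminus T$ in (c), is not a single marked node v.

Suppose that $S\cap T=\{v\}$ in (a), with v marked. Then

$$x(v,S-v)=m(v)+\operatorname{in}(S-v)-k\ge m(v)-13,$$

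and the same holds for T. Thus $2m(v)-26\le x(\delta(v))\le m(v)+L$, so $m(v)\le \ell+35$. But $m(v)\ge k-13\ge\ell+36$.

Suppose that $S\setminus T=\{v\}$ in (c), with v marked. By (11), $x(v,T)\ge x(v,S-v)\ge k-26>L$. Then $\operatorname{out}(T+v)=\ell+\operatorname{out}(v)-x(v,T)<\ell$, contrary to (6). □

Let $Q(x)$ be the polytope of all vectors $x'$ with $\underline x\le x'\le\bar x$ that satisfy (6) for some m. Here the requirements q keep the values determined by x.

**Lemma 2.** *Suppose that x is an extreme point of $Q(x)$ and has a fractional edge. Then for every m satisfying (6) there is an out-tight set T such that $D(T)$ contains at most five fractional edges.*

*Proof.* Regard the tight constraints as equations in m and the fractional components of x. Since x is extreme, all solutions of these equations have the same x-part.

Take a maximal collection of tight constraints in which no two sets overlap. Let $\mathcal A$ be its in-tight sets and $\mathcal B$ its out-tight sets; a set may belong to both. This collection spans all tight constraints. Otherwise, take a tight constraint outside the span whose set overlaps the fewest members. It overlaps some member, and Lemma 1 writes the sum of the two constraints as the sum of two other tight constraints. One of these is outside the span, and both overlap fewer members, a contradiction.

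Among the solutions of the equations, feasible for (6) or not, choose one with as few non-integer components as possible. Let J be the set of these components. It contains all fractional edges. The columns of J are linearly independent, since a dependence would involve only m and could be used to make one more component integer. Move all other variables to the right-hand side, which is then integer.

From the row of each member of $\mathcal A$, subtract the original rows of its maximal proper subsets in $\mathcal A$. Do the same in $\mathcal B$. The new matrix has the same rank, its entries are $0,\pm1$, and its columns are as follows.

- A variable $m(v)$ appears in at most one row of each family.
- In $\mathcal A$, an edge vw appears only in the smallest member containing both ends.
- Let $T_v$ and $T_w$ be the smallest members of $\mathcal B$ containing v and w. If both exist and are disjoint, then in $\mathcal B$ the edge vw appears in their rows and in the smallest member containing both, if any. Otherwise it appears in at most one row of $\mathcal B$.

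No row has exactly one nonzero entry, because no variable in J is integer. If $\mathcal B$ is empty, there are thus at most $|J|/2$ nonzero rows, which contradicts the independence of the columns.

So let $\lambda\ge1$ be the number of minimal members of $\mathcal B$, and call them *leaves*. Call a row *special* if, for some two leaves, its set is the smallest member of its family containing both. Within one family, different special rows contain different collections of leaves, and these collections do not overlap. Hence there are at most $2(\lambda-1)$ special rows.

Suppose that $T_v$ and $T_w$ are disjoint, and pick a leaf in each. A member of $\mathcal A$ or $\mathcal B$ contains v and w if and only if it contains these two leaves. So every row containing the edge vw, other than $T_v$ and $T_w$, is special. It follows that each column has at most two nonzero entries outside the special rows.

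Let R be the number of nonzero rows that are not special. The row of a leaf T is not special, and it contains every fractional edge of $D(T)$. If each leaf had at least six such edges, counting entries would give $2|J|\ge 2R+4\lambda$. Independence gives $|J|\le R+2(\lambda-1)$, a contradiction. □

We still have the freedom to choose m.

**Lemma 3.** *For fixed x, let m be in the relative interior of the set of solutions of (6). Then every minimal out-tight set has a partition into in-tight sets.*

*Proof.* By the choice of m, no feasible change of m can make a tight constraint slack. Let T be a minimal out-tight set. By Lemma 1(a) its maximal in-tight subsets are disjoint, so it is enough to show that they cover T.

Suppose that $v\in T$ is not covered. Some in-tight set contains v, since otherwise we could lower $m(v)$ and make T slack. Let S be the smallest one, which exists by Lemma 1(a). By Lemma 1(c) and the minimality of T, the sets S and T do not overlap. Hence S properly contains T.

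Let $w\in S\setminus T$. Moving a small amount from $m(v)$ to $m(w)$ preserves the first group of inequalities in (6) and makes T slack. So this move is blocked by an out-tight set $T'$ with $w\in T'$ and $v\notin T'$. Any such $T'$ is disjoint from T, by Lemma 1(b) and the minimality of T. It is contained in S, by Lemma 1(c) and the minimality of S.

By Lemma 1(b), the maximal such sets $T'$, together with T, form a partition Π of S into $p\ge2$ out-tight sets. From $\operatorname{out}(S)=p\ell-x(B(\Pi))\ge\ell$ we get $x(B(\Pi))\le(p-1)\ell$. This contradicts (11). □

The objects in these lemmas can be computed in polynomial time. The functions in and out are submodular. To separate (6), we check single nodes directly and minimize these functions over the sets containing each pair of nodes. The ellipsoid method [Grötschel et al., 1988] then gives an optimal extreme point of $Q(x)$, by lexicographic optimization, and a relative interior point m. Submodular minimization also gives the minimal out-tight sets and their maximal in-tight subsets.

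## 3. Rounding

We start with $x=x^*$ and all nodes plain. Frank's theorem, applied to an integer multiple of $x^*$, k and ℓ, shows that (6) has a solution. We alternate between optimizing over $Q(x)$ and contracting a set given by the next lemma. A single node is regarded as L-edge-connected.

**Lemma 4.** *Suppose that (5) holds, and that x is an extreme point of $Q(x)$ with a fractional edge. One can find in polynomial time a solution m of (6) and a set W, which is not a single marked node, such that*

*(a) $D(W)$ contains at most five fractional edges,*

*(b) the subgraph induced by W is L-edge-connected with the capacities $\underline x$,*

*(c) $\operatorname{in}(W)\ge\bar x(\delta(W))-L$.*

*Proof.* Choose m as in Lemma 3. By Lemma 2 there is a minimal out-tight set T with at most five fractional edges in $D(T)$. Let Π be a partition of T into in-tight sets. Then (10) holds as an equation, and by integrality $\bar x(\delta(\Pi))-q(\Pi)\le\ell+4$.

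Starting with T, split a piece in two whenever its induced subgraph has a cut of $\underline x$-weight less than L. Let $W_1,\dots,W_p$ be the final pieces. They satisfy (a) and (b), and the edges between them have $\underline x$-weight at most $(p-1)(L-1)$. By (11), every cut inside a member of Π has $\underline x$-weight at least $k-31\ge L$. So no member is split, and Π gives a partition $\Pi_i$ of each $W_i$.

An edge between two pieces belongs to two of the sets $\delta(\Pi_i)$. Thus for $p\ge2$,

$$\sum_i\big(\bar x(\delta(\Pi_i))-q(\Pi_i)\big)\le(\ell+4)+(p-1)(L-1)+5<pL.$$

For $p=1$ the sum is at most $\ell+4<L$. So some $W=W_i$ has $\bar x(\delta(\Pi_i))-q(\Pi_i)<L$. For a single marked node this quantity equals L, so W is not one. Finally,

$$\operatorname{in}(W)=q(\Pi_i)-x(B(\Pi_i))\ge q(\Pi_i)-\bar x(\delta(\Pi_i))+\bar x(\delta(W))>\bar x(\delta(W))-L.\qquad\square$$

We round down the edges inside W, which fixes their values for good, and we replace W by a marked node v. If W is one plain node, this only marks it. Put $m(v)=\operatorname{in}(W)$. The values of in and out on the remaining sets do not change, and (c) is the new requirement of v. So (6) still holds.

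Before the contraction we had $q(W)=k$, so $x(\delta(W))\ge k+\ell$. Together with (a), this gives (5) for v. The complete procedure follows.

**Algorithm A**

- **Step 0.** Set $x\leftarrow x^*$ and let all nodes be plain.
- **Step 1.** If x is integer, stop and return $y=x$, including the values fixed inside the nodes.
- **Step 2.** Replace x by an extreme point of $Q(x)$ of minimum cost. If a fractional edge has become integer, go to Step 1.
- **Step 3.** Find W as in Lemma 4. Round down the edges inside W, contract it to a marked node, and go to Step 1.

During the algorithm $\underline x$ never decreases and $\bar x$ never increases. So the requirement of a marked node can only decrease, and Step 2 preserves (5) and the solvability of (6). When Step 3 is reached, Step 2 has not changed $Q(x)$, so Lemma 4 applies.

Each execution of Step 3 reduces the number of nodes or the number of plain nodes, and neither number ever grows. Hence there are at most $|E|+2|V|$ iterations. Since $d\ge 0$ the cost never increases. Thus $dy\le dx^*$ and $\lfloor x^*\rfloor\le y\le\lceil x^*\rceil$.

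It remains to examine the partitions of the original graph. We now identify each node with the vertices of G that it contains. By Lemma 4(b) and induction, every marked node induces an L-edge-connected subgraph of G with the capacities y.

**Lemma 5.** *Every nonempty family Π of disjoint nonempty subsets of $V-s$ satisfies*

$$\varphi(\Pi):=y(\delta(\Pi))-(k-26)|\Pi|\ \ge\ L+13 .$$

*Proof.* The contractions define a tree. The *children* of a marked node are the nodes of the set W from which it was made. At the top we place $V-s$, whose children are the final nodes. Let Z be a marked node or the top. We prove the inequality for families of subsets of Z, assuming it for each marked child of Z.

Let Γ be a nonempty family of disjoint sets, each a union of children of Z. Put $q_y(X)=y(\delta(X))-L$ if X is a marked child, and $q_y(X)=k$ otherwise. Then

$$y(\delta(\Gamma))-q_y(\Gamma)\ge\ell-4=L-13. \tag{12}$$

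To see this, apply (10) just before Z is contracted, or at the end if Z is the top. At that moment $\delta(\Gamma)$ has at most five fractional edges. Moreover $\underline x\le y\le\bar x$, so $q_y\le q$. The left side of (12) is therefore an integer greater than $\ell-5$.

If Γ consists of $p\ge2$ marked children, (12) becomes

$$y(B(\Gamma))\le(p-1)L+13<(p-1)(k-26). \tag{13}$$

Now let Π minimize φ among the families in Z. Suppose that a member contains no plain child and meets $p\ge2$ marked children. By (13), dividing it into its p intersections with them would decrease φ. So every member either contains a plain child or lies inside one marked child. Let a be the number of members of the first kind.

Let $\mathcal U_1$ be the collection of marked children that contain a member of Π. Let $\mathcal U_0$ be the collection of the other marked children that meet some member without being contained in it. Put $\mathcal U=\mathcal U_0\cup\mathcal U_1$, and $c(U)=y(\delta(\Pi)\cap D(U))$ for $U\in\mathcal U$.

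- If $U\in\mathcal U_0$, then $c(U)\ge L$, because U is L-edge-connected.
- If $U\in\mathcal U_1$ contains $t_U$ members, then $c(U)\ge(k-26)t_U+L+13$, by induction.

Form Γ from the children in $\mathcal U$ and the a members of the first kind, after removing from the latter all vertices of children in $\mathcal U$. Each of these a sets is now a union of children and still contains a plain child. We have

$$y(\delta(\Gamma))\le y(\delta(\Pi))+\sum_{U\in\mathcal U}\big(y(\delta(U))-c(U)\big).$$

Indeed, an edge with at most one end in $\bigcup\mathcal U$, or with both ends in the same U, is counted equally on both sides. An edge joining two members of $\mathcal U$ is counted once on the left, and once or twice on the right. Combining this with (12),

$$L-13\le y(\delta(\Pi))-ka-\sum_{U\in\mathcal U}\big(c(U)-L\big)\le\varphi(\Pi)-26a-13|\mathcal U_1| .$$

This gives $\varphi(\Pi)\ge L+13$ if $a\ge1$ or $|\mathcal U_1|\ge2$. In the remaining case all of Π lies inside one marked child, and the induction hypothesis applies directly. □

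We can now remove the assumption on k and ℓ.

*Proof of Theorem 1.* First let ℓ ≤ k, and write $t=|P|-1$. We find a rounding y with $dy\le dx^*$ and

$$y(\delta(P))\ge kt+\ell-26t-27, \tag{14}$$

which implies (4). If k ≤ 48, the right side of (14) is at most $kt$, and the integrality of the case ℓ = 0 gives y.

If k ≥ 49, run Algorithm A with $\ell'=\min\{\ell,k-49\}$ in place of ℓ. Apply Lemma 5 to the parts of P that do not contain s. This gives $y(\delta(P))\ge(k-26)t+\ell'+22$, and (14) follows from $\ell'\ge\ell-49$.

Now let ℓ > k. Adding the inequalities of the cuts $\delta(X)$, $X\in P$, gives

$$x^*(\delta(P))\ge(k+\ell)|P|/2. \tag{15}$$

So $x^*$ satisfies (2) with both parameters equal to $\lfloor(k+\ell)/2\rfloor$. By (14) with these parameters and $t=1$, we obtain a rounding y in which every cut has weight at least $k+\ell-54$. Hence $y(\delta(P))\ge(k+\ell)|P|/2-27|P|$. This implies (4), because $(k+\ell)|P|/2\ge k(|P|-1)+\ell$ when ℓ ≥ k. □

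*Proof of Corollary 2.* Let $x^*$ solve (1)-(3). Inequality (15) holds for all k and ℓ. So $\big(1+54/(k+\ell)\big)x^*$ satisfies (2) with the parameters $k+27$ and $\ell+27$. Apply Theorem 1 to this vector. □

## 4. A factor of two

The problem of [Singh and Végh, 2018] is as follows. A graph H on V is already present. An oracle gives a nonnegative integer function f on the subsets of V, with $f(\emptyset)=f(V)=0$. Whenever S and T overlap and $S\cup T\ne V$, it satisfies

$$f(S)+f(T)\le f(S\cap T)+f(S\cup T)+h(S,T),$$

where $h(S,T)$ counts the edges of H between $S\setminus T$ and $T\setminus S$. We look for a cheapest integer vector $0\le x\le u$ such that H, together with the copies given by x, has an orientation in which at least $f(S)$ arcs enter each set S.

Give all edges of H and G an arbitrary *reference* orientation. Let $\rho_H(S)$ be the number of reference arcs of H entering S, and let $\rho_x(S)$ be the x-weight of those of G. Then $g=f-\rho_H$ satisfies the inequality above without the term h. Consider the system

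$$\rho_x(S)+z(S)\ge g(S)\ \text{ for all } S\subseteq V,\qquad z(V)=0,\qquad 0\le x\le u. \tag{16}$$

**Lemma 6.** *An integer vector $0\le x\le u$ admits the required orientation if and only if (16) holds for some integer vector z.*

*Proof.* Given the orientation, let z be its in-degree vector minus the reference in-degree vector. Then $\rho_H(S)+\rho_x(S)+z(S)$ arcs enter S.

Conversely, add z to the reference in-degrees, and call the result m. Then $m(V)$ is the number of edges. Moreover $m(S)$ exceeds the number of edges inside S by $\rho_H(S)+\rho_x(S)+z(S)\ge f(S)\ge0$. By [Hakimi, 1965] there is an orientation with in-degrees m, and this excess is the number of its arcs entering S. □

We now use one copy of x for the sets avoiding the root, and another for the sets containing it. Splitting at a root is a standard device in directed network design, see [Melkonian and Tardos, 2004]. Here the two halves cannot be solved separately, because they must agree on one orientation. We let them share z. With the variables $x^1$, $x^2$ and $z(v)$, $v\ne s$, the system is

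$$\rho_{x^1}(S)+z(S)\ge g(S),\qquad \emptyset\ne S\subseteq V-s, \tag{17}$$

$$\rho_{x^2}(V\setminus T)-z(T)\ge g(V\setminus T),\qquad \emptyset\ne T\subseteq V-s, \tag{18}$$

$$0\le x^1\le u,\qquad 0\le x^2\le u. \tag{19}$$

**Lemma 7.** *The system (17)-(19) is totally dual integral. In particular its extreme points are integer.*

*Proof.* We follow the method of [Edmonds and Giles, 1977]. Take an integer objective with a finite minimum. Suppose that a dual solution has positive multipliers on two overlapping sets of (17). Moving an equal amount to their intersection and union preserves feasibility, since ρ is submodular and z is modular. It does not lower the dual value. The same holds in (18). So the usual uncrossing gives an optimal dual solution supported on a laminar family $\mathcal A$ in (17) and a laminar family $\mathcal B$ in (18).

Represent each family by a tree directed away from its root, with one arc for each set, and identify the two roots. Restricted to these rows, the columns are as follows.

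- The column of $x^1(e)$ records the members of $\mathcal A$ that contain the head of e and not its tail. They form a directed path.
- The column of $x^2(e)$ records the members of $\mathcal B$ that contain the tail and not the head. They also form a directed path.
- The column of $z(v)$ is the signed incidence vector of a path. It goes backward through the members of $\mathcal B$ containing v up to the common root, and then forward through the members of $\mathcal A$ containing v.

So this submatrix is a network matrix, and it is totally unimodular. Hence the dual has an integer optimal solution. Since g and u are integer, so are the extreme points. □

*Proof of Theorem 3.* Find an extreme point of (17)-(19) minimizing $dx^1+dx^2$. This takes polynomial time, since separation reduces to submodular minimization. Any solution $(x^*,z^*)$ of (16) gives the feasible point $(x^*,x^*,z^*)$, so the minimum is at most $2dx^*$.

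Let x be the componentwise maximum of $x^1$ and $x^2$, and put $z(s)=-z(V-s)$. By Lemma 7, $(x,z)$ is an integer solution of (16), and $dx\le 2dx^*$. By Lemma 6 this is a 2-approximation for the problem of Singh and Végh.

For (1)-(3) with ℓ ≤ k, let H have no edges. For $\emptyset\ne S\ne V$, put $f(S)=k$ if $s\notin S$, and $f(S)=\ell$ otherwise. By Frank's theorem and scaling, an optimal rational solution $x^*$ of (1)-(3) extends to a solution of (16). By the same theorem, the integer vector x satisfies (2). □

## 5. Two limits

First we show that the error in Theorem 1 cannot be placed on ℓ alone.

**Lemma 8.** *Let $\ell\ge1$ and $k\ge\ell^2+2\ell+4$. There is an instance of (1)-(3) with value at most $3\ell/2$ and the following property. If an integer vector $0\le y\le u$ costs at most $3\ell/2$ and satisfies (2) with the parameters k and $\ell'$, then $\ell'\le5\ell/6$.*

*Proof.* Take the vertices s, $a_i$ and $b_{ij}$, for $1\le i\le3$ and $1\le j\le\ell$. The edges $sa_i$, $sb_{ij}$ and $a_ib_{ij}$ have cost zero, and bounds $k-\ell^2$, $k-1$ and $\ell+1$, respectively. For each j add a triangle on $b_{1j},b_{2j},b_{3j}$, whose edges have cost 1 and bound 1.

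Let x be $1/2$ on the triangles and equal to u elsewhere. It costs $3\ell/2$. To see that it satisfies (2), put $m(v)=k$ for all $v\ne s$ and $q\equiv k$. By (10) it is enough to check (6).

For $|S|\ge2$ we have $x(E(S))\le(\ell+2)|S|\le k(|S|-1)$. So $\operatorname{in}(S)\ge k$ for every set S. Let $J_i=\{j:b_{ij}\in S\}$. Then

$$\operatorname{out}(S)=\sum_{i:\,a_i\in S}\big(\ell-|J_i|\big)+\sum_{i:\,a_i\notin S}\ell\,|J_i|+\tau,$$

where $\tau\ge\max_i|J_i|$ is the weight of the triangle edges in $D(S)$. So $\operatorname{out}(S)\ge\ell$.

Given y, let $n_i$ be the number of vertices $b_{ij}$ at which y uses no triangle edge. Take these vertices and $a_i$ as singleton parts, and put all other vertices in one part. The inequality of this partition gives $\ell-n_i\ge\ell'$. The cost of y is at least $2\ell-n_1-n_2-n_3\ge3\ell'-\ell$, and the claim follows. □

Second, in contrast with the case ℓ = 0, the restriction to graphs matters. Take an instance of set cover. Form the binary matroid whose elements are the unit vectors, at cost zero, and the incidence vectors of the sets, at cost one, with $u=1$. We may select all unit vectors. The selection then contains a base after any single failure exactly when the chosen sets form a cover. So for binary matroids the case $k=\ell=1$ is already as hard to approximate as set cover, and no constant ratio is possible unless P = NP.
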